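# From Node Splitting Back to Mini-Buckets: A Sharp Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Chavira and Darwiche showed that every run of mini-bucket elimination amounts to exact inference in a network with split nodes. We prove the converse and determine its cost. Suppose a split network has a jointree whose clusters contain at most $k$ variables. First, we show that the classical mini-bucket algorithm, which follows a single variable order, can match or improve its bound with mini-buckets of size $3k$, where a variable with $c$ copies counts as $1/c$. Second, we show that this is optimal up to an additive constant, as size $3k-10$ is sometimes necessary. Finally, we show that the resulting $i$-bound is optimal up to a constant factor for every allocation of copies to variables, even against weighted mini-buckets and optimal cost shifting.

## 1 INTRODUCTION

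Mini-bucket elimination bounds the answer to a probabilistic query by eliminating a variable separately from several small sets of factors (Dechter & Rish, 2003). Node splitting obtains a bound by replacing a variable with independent copies and solving the resulting model exactly. The main theorem of Choi, Chavira and Darwiche (2007) says that the second method subsumes the first, at no extra computational cost.

That theorem leaves open whether splitting can do more. The answer depends on a distinction between two forms of the algorithm. In the form studied by Choi et al., partial eliminations of different variables may be interleaved. The classical form is *ordered*: it finishes with one variable before it starts the next. Stored search heuristics and weighted mini-buckets both rely on this order.

In this paper, we extend the correspondence to both directions, for both forms. First, a short simulation shows that interleaved mini-buckets and split networks have the same best bound at every cluster size. Second, and this is our main result, ordered mini-buckets can match or improve every split network with clusters of size $k$, using mini-buckets $\mathbf W$ that satisfy

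$$\sum_{X\in\mathbf W}\frac{1}{\text{number of copies of }X}\;\le\;3k .$$

The number of network variables plays no role, and the constant 3 is optimal. Third, the dependence on the number of copies persists under weighting and cost shifting. In particular, a split network of treewidth two can be exact on a problem for which these methods need exponentially large tables to do as well.

Section 2 reviews mini-bucket bounds and earlier work, and Section 3 introduces split networks and our measure of size. Section 4 states the converse, and Section 5 gives the algorithm behind it. Section 6 applies it to search. Section 7 presents the lower bounds, and Section 8 concludes. The Appendix contains the proofs.

## 2 MINI-BUCKET BOUNDS

Let $N$ be a Bayesian network with distribution $Pr$, and let $\mathbf e$ be evidence. We instantiate the evidence in every conditional probability table (CPT), and from then on count only unobserved variables. The CPTs become a collection $\mathcal F$ of factors with product $Pr(\mathbf x,\mathbf e)$. The probability of a most probable explanation (MPE) is

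$$MPE_p(N,\mathbf e)=\max_{\mathbf x}Pr(\mathbf x,\mathbf e).$$

**Definition 1** *A* run *of mini-bucket elimination starts from $\mathcal F$. Each iteration chooses a variable $X$ and a nonempty set of current factors that mention $X$, called a* mini-bucket*. It replaces these factors by their product maximized over $X$. When no variables remain, the product of the factors is the* value *of the run. The run has* $i$-bound $i$ *if each mini-bucket mentions at most $i$ variables. It is* ordered *if the iterations for each variable are consecutive.*

General runs are those of Algorithm 2 in Choi et al. (2007). Ordered runs are those of Dechter and Rish (2003), with a free choice of the variable order and of the partition of each bucket.

Later work has concentrated on ordered runs. Kask and Dechter (2001) use their intermediate factors as search heuristics. Liu and Ihler (2011) tighten their bounds on the probability of evidence using Hölder's inequality. Ihler, Flerova, Dechter and Otten (2012) shift costs between mini-buckets, in the algorithms MBE-MM and JGLP. The interpretation by duplicated variables is standard in this literature, and has been extended to mini-clustering (Mateescu, Kask, Gogate, & Dechter, 2010). To our knowledge, it has been established only in the direction from an algorithm to a split model.

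## 3 COPIES AND THEIR LOAD

To *split* a node $X$ is to transfer a nonempty set of its children to a new root, called a clone, which has the domain of $X$ and a uniform prior. A *split network* $N'$ results from a sequence of splits. For an instantiation $\mathbf z$, let $\overrightarrow{\mathbf z}$ give the same values to the corresponding clones. Let $\beta$ be the product of the domain sizes of all clones. The bound supplied by $N'$ is

$$U(N')=\beta\,MPE_p(N',\mathbf e,\overrightarrow{\mathbf e}).$$

The *copies* of $X$ are $X$ and its clones. We write $c(X)$ for their number, and $\mathrm{var}(v)$ for the variable of which $v$ is a copy.

The constant $\beta$ cancels the priors of the clones. Hence $U(N')$ is the maximum of the product of a collection $\mathcal F'$, obtained from $\mathcal F$ by renaming each occurrence of a variable to one of its copies. The *graph* of $N'$ has the copies as vertices, two being adjacent when they share a factor of $\mathcal F'$.

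A *jointree* is a tree decomposition of this graph. Thus each tree node carries a cluster of copies, each edge of the graph lies in a cluster, and the clusters containing a given copy form a nonempty subtree. A *separator* is the intersection of two adjacent clusters. The jointree has *size* $k$ if each cluster has at most $k$ copies.

We can now state the known direction of the correspondence.

**Theorem 1 (Choi et al., 2007, Theorems 1 and 2)** *Every split network satisfies $MPE_p(N,\mathbf e)\le U(N')$. Every run with $i$-bound $i$ has value $U(N')$ for some split network $N'$ with a jointree of size $i$.*

For the converse, we discount each variable by its number of copies.

**Definition 2** *Given $N'$, the* load *of a set of variables $\mathbf W$ is*

$$\lambda(\mathbf W)=\sum_{X\in\mathbf W}\frac1{c(X)}.$$

*The load of a mini-bucket is that of the variables it mentions. The load of a set $C$ of copies is $\lambda(C)=\sum_{v\in C}1/c(\mathrm{var}(v))$.*

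For example, place $2d+1$ variables around a circle, with a factor on each pair. Split them so that each original variable is joined to fresh clones of the next $d$ variables. The graph is a forest of stars, and has a jointree of size 2. Yet whichever variable an ordered run takes first, keeping its star together requires a mini-bucket with $d+1$ variables. As each variable has $d+1$ copies, the load of this mini-bucket is only 1.

## 4 FROM SPLIT NETWORKS TO MINI-BUCKETS

The following is our main result.

**Theorem 2** *Let $N'$ be a split network of $N$ with a jointree of size $k$.*

*(a) There is a run on $N$ with $i$-bound $k$ and value at most $U(N')$.*

*(b) There is an ordered run on $N$ with value at most $U(N')$ in which every mini-bucket has load at most $3k$.*

*The iterations of both runs can be chosen in polynomial time from the splitting and the jointree, without reading any CPT entries. If maximization is replaced by summation, both runs have value at most $\beta Pr'(\mathbf e,\overrightarrow{\mathbf e})$, where $Pr'$ is the distribution of $N'$.*

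Part (a) is the elementary half. Together with Theorem 1, it turns the known inclusion into an equality.

**Corollary 1** *Let $k$ be at least the number of variables in any factor of $\mathcal F$. The least value of a run with $i$-bound $k$ equals the least $U(N')$ over split networks with a jointree of size $k$.*

Part (b) yields ordinary $i$-bounds under several measures of the amount of splitting. Define the *copy index* $h$ as the largest integer $j\ge1$ such that at least $jk$ variables have at least $j$ copies each. If there is no such $j$, set $h=1$.

**Corollary 2** *Suppose $N'$ has at most $c$ copies of each variable, $m$ clones in total, and copy index $h$. Every mini-bucket of the ordered run in Theorem 2 mentions at most*

$$\min\bigl\{\,3ck,\;\;3k+\sqrt{3km},\;\;5hk\,\bigr\}$$

*variables.*

For instance, if each variable is split at most once, then $i$-bound $6k$ suffices, however many variables are split.

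## 5 AN ORDERING STRATEGY

Eliminating a vertex from a graph means connecting its neighbors pairwise and then deleting it. Its *elimination cluster* consists of the vertex and those neighbors. To obtain an ordered run, we need an elimination order for the graph of $N'$ in which the copies of each variable are consecutive. The difficulty is that one copy may be cheap to eliminate when another is very expensive.

Call a copy *pinned* if it lies in a separator of the jointree. Algorithm 1 eliminates a variable when none of its copies is pinned. When no variable qualifies, it removes a separator by merging two clusters. We write $B_s$ for the cluster at node $s$.

---

**Algorithm 1** ORDER-COPIES: returns a variable order, given a jointree $T$ of size $k$.

1: duplicate clusters so that $T$ has maximum degree at most 3
2: **while** some variable remains **do**
3: &emsp;**if** some remaining variable $X$ has no pinned copy **then**
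4: &emsp;&emsp;append $X$ to the order, and delete its copies from $T$
5: &emsp;**else**
6: &emsp;&emsp;choose an edge $st$ with $\deg s+\deg t\le4$ and $\lambda(B_s\cup B_t)\le3k$
7: &emsp;&emsp;contract $st$ to one node with cluster $B_s\cup B_t$
8: **return** the order

---

**Proposition 1** *The edge required on Line 6 always exists. If the copies are eliminated variable by variable in the returned order, every elimination cluster has load at most $3k$.*

The copies of a variable have total load 1. So when every remaining variable has a pinned copy, the load in the whole tree is at most the number of pinned copies. An averaging argument then finds two light clusters to merge.

The contractions are those of rake-and-compress tree contraction (Miller & Reif, 1985) and topology trees (Frederickson, 1985). The closest ordering results we know concern several graphs on one vertex set, which corresponds to equal copy numbers and a split graph made of disjoint layers. For $c$ such graphs, Theorem 1.7 of van den Heuvel and Kierstead (2021) gives a common order whose elimination clusters, in each graph, have size at most $c+1$ times its squared treedepth. This bound grows with the number of vertices even for paths. A recent preprint obtains a common order with polynomial bounds on the strong coloring numbers of all radii (arXiv:2612.20039, Corollary 5.2). Proposition 1 allows unequal copy numbers and arbitrary connections among copies, and its bound is linear with an optimal constant.

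## 6 SEARCHING WITH STORED BOUNDS

The branch-and-bound algorithm of Choi et al. (2007) performs exact inference in $N'$ at every search node. An ordered run is executed once, after which its stored factors supply bounds by table lookup (Kask & Dechter, 2001). Our construction makes these stored bounds at least as tight throughout the search tree.

**Proposition 2** *Let $X_1,\dots,X_n$ be the order of the run in Theorem 2(b), and let $\mathcal S_j$ be its factors after $X_1,\dots,X_j$ have been eliminated. For every instantiation $\mathbf z$ of $X_{j+1},\dots,X_n$,*

$$MPE_p(N,\mathbf e,\mathbf z)\;\le\;\prod_{f\in\mathcal S_j}f(\mathbf z)\;\le\;\beta\,MPE_p(N',\mathbf e,\mathbf z,\overrightarrow{\mathbf e},\overrightarrow{\mathbf z}).$$

A search that branches on $X_n,X_{n-1},\dots$ can therefore dispense with repeated inference. The price is the larger tables of Corollary 2 and a prescribed branching order, which need not begin with the split variables.

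## 7 THE PRICE OF A VARIABLE ORDER

We first show that the load in Theorem 2 is optimal up to an additive constant.

**Theorem 3** *For every $k\ge4$, there are a network $N$ with binary variables, evidence $\mathbf e$, and a split network $N'$ such that:*

- *$N'$ has a jointree of size $k$ and at most four copies of each variable;*
- *$U(N')=MPE_p(N,\mathbf e)$;*
- *every ordered run with value at most $U(N')$ has a mini-bucket of load at least $3k-10$.*

The network is built on a long strip of thickness $k-3$. Its split variables force the run to open many separate holes in the strip, and later to merge two of them. That merge involves three cross-sections of the strip at once.

### 7.1 WEIGHTS AND COST SHIFTING

Theorem 3 concerns runs as given in Definition 1. We next allow arbitrary reparameterizations over the mini-buckets.

**Definition 3** *A run whose mini-buckets mention the sets $\mathbf W_1,\dots,\mathbf W_p$* certifies *a number $b$ if there are functions $g_j$ over $\mathbf W_j$, with values in $[0,1]$, such that $Pr(\mathbf x,\mathbf e)=b\prod_jg_j(\mathbf x)$ for all $\mathbf x$.*

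For positive factors, this covers the ordered methods of Section 2. JGLP returns a product of maxima of reparameterized factors, and we obtain $g_j$ by dividing each factor by its maximum. For plain mini-buckets, MBE-MM and weighted mini-bucket upper bounds, let $\psi_j$ be the product formed in mini-bucket $j$, including any cost shifts. Its output is $\max_X\psi_j$, or $(\sum_X\psi_j^{1/\rho})^\rho$ for some $\rho>0$. The output is at least $\psi_j$, so we take $g_j$ to be $\psi_j$ divided by the output. The product of the $g_j$ then telescopes as required.

**Theorem 4** *Let $r\ge2$ be even, let $d\ge1$, and let $0<\varepsilon<1$. There are a network $N$ and evidence $\mathbf e$ with $n=(2d+1)r$ unobserved binary variables, and a split network $N'$, such that:*

- *$N'$ has a jointree of size $r+1$ and $d+1$ copies of each variable;*
- *$U(N')=MPE_p(N,\mathbf e)>0$;*
- *every number $b$ certified by an ordered run with $i$-bound $i$ satisfies*

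$$b\;\ge\;(1/\varepsilon)^{\,dr+2-i}\,MPE_p(N,\mathbf e).$$

Matching this split network thus requires $i\ge(c-1)(k-1)+2$, where $c=d+1$ and $k=r+1$. As there are $m\le3d^2r$ clones, it also requires $i\ge\sqrt{(k-1)m/3}$. With $r=2$, a split network of treewidth two is exact, while ordered methods need $i\ge n/2+1$.

The separation extends to the probability of evidence. Indeed, $\beta Pr'(\mathbf e,\overrightarrow{\mathbf e})\le2^{cn}U(N')$, so for $i\le dr+1$ and small $\varepsilon$ every weighted mini-bucket bound is worse by an arbitrarily large factor.

Finally, the copy index gives the right order of magnitude for every allocation of copies.

**Corollary 3** *Fix $k\ge3$ and a list of copy numbers for the split variables, with copy index $h\ge3$. Some split network with exactly these copy numbers and a jointree of size $k$ has a bound that no ordered run with $i$-bound at most $hk/8$ certifies.*

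When $h\le2$, Corollary 2 gives $i\le10k$, and a single factor over $k$ variables already forces $i\ge k$.

## 8 CONCLUSION

Node splitting and mini-bucket elimination simulate one another. With interleaving, the simulation preserves cluster size. With a single variable order, the worst-case load needed to match a jointree of size $k$ lies between $3k-10$ and $3k$. For $k\ge3$, the worst-case $i$-bound is $\Theta(hk)$, with or without cost shifting. We have not determined the leading constant of the $i$-bound in terms of $ck$; for large $c$ and $k$, our results place it between 1 and 3.

## A PROOFS

For an instantiation $\mathbf x$ of the variables, let $\mathbf x^*$ give each copy the value of its variable.

**Lemma 1** *Let $v_1,\dots,v_p$ be an elimination order of the graph of $N'$, with elimination clusters $C_1,\dots,C_p$. There is a run on $N$, divided into $p$ steps, with the following properties.*

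- *Step $j$ has at most one iteration. It eliminates $\mathrm{var}(v_j)$ and mentions only variables in $\mathrm{var}(C_j)$.*
- *After each step, the product of the run's factors at any $\mathbf x$ is at most the product, at $\mathbf x^*$, of the factors held by exact variable elimination on $\mathcal F'$.*

*The same holds with summation in place of maximization.*

**Proof of Lemma 1** We keep the run's factors partitioned into sets $\mathcal A(g)$, one for each current factor $g$ of exact elimination, so that:

1. the variables mentioned in $\mathcal A(g)$ are exactly those with a copy in $g$;
2. $\prod_{f\in\mathcal A(g)}f(\mathbf x)\le g(\mathbf x^*)$ for all $\mathbf x$.

Initially, $\mathcal A(g)$ consists of the factor of $\mathcal F$ that was renamed to $g$.

At step $j$, let $X=\mathrm{var}(v_j)$. Exact elimination multiplies the factors mentioning $v_j$ into a factor $G$ over $C_j$, and outputs $g'=\max_{v_j}G$. Let $\mathcal A$ be the union of the sets belonging to the multiplied factors. It mentions exactly $\mathrm{var}(C_j)$, and its product at $\mathbf x$ is at most $G(\mathbf x^*)$.

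If $C_j$ contains another copy of $X$, perform no iteration and set $\mathcal A(g')=\mathcal A$. Property 1 persists, and Property 2 follows from $G\le g'$.

Otherwise, take as a mini-bucket the factors of $\mathcal A$ that mention $X$. There is at least one, by Property 1. Let $\mathcal A(g')$ be $\mathcal A$ with these factors replaced by the output. Property 1 holds, and the product of $\mathcal A(g')$ is

$$\max_X\prod_{f\in\mathcal A}f(\mathbf x)\;\le\;\max_XG(\mathbf x^*)\;=\;g'(\mathbf x^*),$$

where the equality holds because $v_j$ is the only copy of $X$ in $G$.

After step $p$, Property 1 shows that no variables remain, so the run is complete. As all factors are nonnegative, the argument applies equally to sums. $\square$

**Proof of Proposition 1** We maintain three invariants:

1. $T$ is a jointree of the graph left by the eliminations so far;
2. $T$ has maximum degree at most 3, and every separator and every cluster at a node of degree 3 has at most $k$ copies;
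3. every cluster has load at most $3k$.

They hold after Line 1, which replaces each node of high degree by a path of identical clusters.

A copy deleted on Line 4 lies in exactly one cluster. That cluster contains all its neighbors, and so contains its elimination cluster and all edges added by its elimination. The invariants persist, and the elimination cluster has load at most $3k$.

Line 7 creates a node of degree at most 2 and preserves the other degrees. It also preserves the other separators: if $u\ne t$ is a neighbor of $s$, then $B_u\cap B_t\subseteq B_s$, and likewise with $s$ and $t$ exchanged. The invariants again persist.

It remains to justify Line 6. Suppose some variable remains and every remaining variable has a pinned copy. Then $T$ has an edge. Call nodes of degree 3 *branch nodes*. Deleting them leaves disjoint paths, from which we select a set $M$ of edges as follows.

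- On a path with at least two nodes, pair off consecutive nodes from one end, starting at a leaf of $T$ if the path contains one. Select the edge of each pair. At most the last node is left unpaired.
- On a path consisting of a single leaf of $T$, select the edge to its neighbor, which is a branch node.

The set $M$ is nonempty, and each of its edges satisfies the degree condition on Line 6. A non-branch node belongs to at most one selected edge. Every edge of $T$ has an endpoint that is a branch node or belongs to a selected edge.

Let $b$ be the number of branch nodes, and let $\ell$ be the number of selected edges containing a leaf. If $b>0$, then $T$ has $b+2$ leaves, and they lie on different paths. Hence $\ell\ge b$ in all cases.

Let $V$ be the set of remaining copies. Let $P\subseteq V$ consist of those in a separator or in the cluster of a branch node. For $e=st\in M$, put

$$B_e=B_s\cup B_t,\qquad D_e=B_e\cap P.$$

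If $s$ is not a branch node, each copy in $B_s\cap P$ lies in a second cluster, and therefore in a separator at $s$. So if $e$ contains no branch node, $D_e$ is covered by $\deg s+\deg t-1$ separators. If $e$ joins a leaf to a branch node, $D_e$ lies in the cluster of the branch node. Thus $|D_e|\le3k$ always, and $|D_e|\le2k$ when $e$ contains a leaf.

The set $R=P\setminus\bigcup_{e\in M}D_e$ is covered by the clusters of branch nodes, since every separator lies in such a cluster or in some $B_e$. Therefore

$$|R|+\sum_{e\in M}|D_e|\;\le\;kb+3k|M|-k\ell\;\le\;3k|M|.\tag{1}$$

Now $\lambda(V)$ is the number of remaining variables. Each has a copy in $P$, so $\lambda(V)\le|P|$. Since $\lambda(v)\le1$ for each copy $v$,

$$\lambda(V\setminus P)\;\le\;\sum_{v\in P}\bigl(1-\lambda(v)\bigr)\;\le\;|R|+\sum_{e\in M}\bigl(|D_e|-\lambda(D_e)\bigr).\tag{2}$$

A copy outside $P$ lies in a single cluster, at a non-branch node, and hence in at most one $B_e$. By (2) and (1),

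$$\sum_{e\in M}\lambda(B_e)\;\le\;\lambda(V\setminus P)+\sum_{e\in M}\lambda(D_e)\;\le\;3k|M|.$$

Some $e\in M$ therefore has $\lambda(B_e)\le3k$. $\square$

**Proof of Theorem 2** A jointree of size $k$ gives an elimination order with clusters of size at most $k$: repeatedly eliminate the copies that occur only in a leaf cluster, and delete that leaf. Lemma 1 then gives (a).

For (b), apply Lemma 1 to the order of Proposition 1. The copies of each variable are consecutive, so the run is ordered. The mini-bucket at step $j$ has load at most $\lambda(\mathrm{var}(C_j))\le\lambda(C_j)\le3k$.

In both cases, exact elimination on $\mathcal F'$ returns $U(N')$, or $\beta Pr'(\mathbf e,\overrightarrow{\mathbf e})$ for sums. Each pass through Algorithm 1 removes a variable or a tree edge, and the construction in Lemma 1 inspects only the variables of factors. This gives the claim about time. $\square$

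**Proof of Corollary 1** Theorem 1 gives one inequality, and Theorem 2(a) gives the other. $\square$

**Proof of Corollary 2** Let a mini-bucket mention a set $\mathbf W$ of $u$ variables. Each contributes at least $1/c$ to the load, so $u\le3ck$. By the Cauchy–Schwarz inequality,

$$u^2\le\lambda(\mathbf W)\sum_{X\in\mathbf W}c(X)\le3k(u+m),$$

which gives $u\le3k+\sqrt{3km}$. Finally, fewer than $(h+1)k$ variables have more than $h$ copies, and $\mathbf W$ contains at most $3hk$ of the others. Hence $u<(4h+1)k\le5hk$. $\square$

**Proof of Proposition 2** An iteration never decreases the product of the factors at any $\mathbf x$, which gives the first inequality. For the second, apply Lemma 1 just after the last copy of $X_j$ is eliminated. The product held by exact elimination at $(\mathbf z,\overrightarrow{\mathbf z})$ is then the right-hand side. $\square$

**Proof of Theorem 3** Put $w=k-3$ and $Q=24w$.

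*The graph.* Arrange $3w(Q^2+1)$ vertices in a line, called the *strip*, and join any two at distance at most $w$. Each is the only copy of its variable. Divide the strip into consecutive blocks $I_0,\dots,I_{Q^2}$ of $3w$ vertices.

A *gate* is one of the following sets of $w$ consecutive vertices. The two *end gates* are the first $w$ and the last $w$ vertices of the strip. For $1\le j\le Q$, gate $G_j$ consists of the first $w$ vertices of $I_{jQ}$.

For $1\le t\le Q^2$, add a variable $Y_t$ with four copies. One copy, $y_t$, is adjacent to all of $I_{t-1}\cup I_t$. Each of the other three is adjacent to all vertices of one gate. These gates are the two end gates and the $G_j$ with $j\equiv t\pmod Q$. Call the resulting graph $H$.

For each strip vertex $p$, form a cluster containing $p$, the next $w$ strip vertices as far as they exist, and the at most two vertices $y_t$ adjacent to $p$. Chain these clusters in order. Each remaining copy forms a cluster with its gate, which we attach to the cluster of the gate's first vertex. This is a jointree of size $w+3=k$.

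*The network.* Assign an integer $a(e,v)$ to each incidence of an edge $e$ with a vertex $v$ of $H$, so that the following holds: a set of incidences has sum zero exactly when it contains all or none of the incidences at each vertex. To see that this is possible, consider the rational vector space defined by $\sum_{e\ni v}a(e,v)=0$ for all $v$. The sum over any other kind of set is a nonzero linear functional on this space. Choose a point outside the finitely many kernels, and clear denominators.

Make each variable a uniform root with values $\pm1$. For each edge $e=uv$, add an observed child of $\mathrm{var}(u)$ and $\mathrm{var}(v)$. When these parents have values $x$ and $x'$, its observed value has probability

$$2^{\,a(e,u)x+a(e,v)x'-K},$$

where $K$ is large enough to keep all these numbers below 1. Splitting the variables $Y_t$ as specified by $H$ gives $N'$. The linear terms cancel at every copy, so the products of $\mathcal F$ and $\mathcal F'$ equal the same constant $\kappa$. Hence $U(N')=MPE_p(N,\mathbf e)=\kappa$.

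*Runs of value $\kappa$.* Fix an ordered run with value at most $\kappa$. Each of its factors is a constant times 2 raised to a linear form. An iteration multiplies the product of the constants by $2^{|\alpha|}$, where $\alpha$ is the coefficient of the eliminated variable in the mini-bucket. Thus $\alpha=0$ in every iteration.

This coefficient is the sum of $a$ over those incidences, at copies of the variable, whose factors have been absorbed into the mini-bucket. By the choice of $a$, all edge factors at any one copy are therefore absorbed into a single mini-bucket of its variable.

Let *time $s$* be the moment when $s$ variables have been eliminated. A *component* at that time is a connected component of the subgraph of $H$ induced by the copies of those variables. Write $\partial C$ for the neighbors of a component $C$ outside it; none of them has been eliminated. Adjacent copies share an edge factor, so all edge factors that meet $C$ have been absorbed into one current factor. That factor is the output of a mini-bucket and mentions all of $\mathrm{var}(\partial C)$.

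Suppose, for contradiction, that every mini-bucket has load less than $3k-10=3w-1$. Then

$$\lambda(\mathrm{var}(\partial C))<3w-1\quad\text{for every component $C$ at every time.}\tag{3}$$

Call a component a *hole* if it contains a strip vertex. A gate is *intact* if none of its vertices has been eliminated. Let $s_1$ be the last time at which all gates are intact, and let $s_2\ge s_1$ be the last time at which both end gates are intact. We establish three facts.

*(i) Distinct holes do not merge up to time $s_2$.* Suppose holes $C_1\ne C_2$ at time $s<s_2$ lie in one component $C$ at time $s+1$. Let $A$ be the set of strip vertices in $C_1\cup C_2$. Since the end gates are intact, there are $w$ strip vertices immediately before $\min A$ and $w$ immediately after $\max A$. They all lie in $\partial C_1\cup\partial C_2$.

Some consecutive elements $p<q$ of $A$ lie in different holes. They are not adjacent, so $q>p+w$, and $p+1,\dots,p+w$ also lie in $\partial C_1\cup\partial C_2$. At most one of these $3w$ strip vertices is eliminated in the next step. The others lie in $\partial C$ and have load 1 each, contradicting (3).

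*(ii) At time $s_1$, no hole has strip vertices on both sides of a gate $G_j$.* No strip edge passes over $G_j$. The vertices outside the strip are pairwise nonadjacent, and those attached to gates have no eliminated neighbors. So such a hole $C$ contains a vertex $y_t$ with neighbors on both sides of $G_j$. Its neighborhood is an interval, which gives $G_j\subseteq\partial C$. The $w$ vertices before the first strip vertex of $C$ and the $w$ after its last also lie in $\partial C$. This contradicts (3).

*(iii) Once $Y_t$ is eliminated, each of $I_{t-1}$ and $I_t$ contains an eliminated vertex.* Otherwise, a whole block lies in the boundary of the component of $y_t$, contradicting (3).

*Counting holes.* At time $s_1+1$, a vertex of some gate has just been eliminated. It is adjacent to a copy of every $Y_t$ in some residue class modulo $Q$. Each $Y_t$ has load $1/4$, so by (3) fewer than $12w$ of these $Q$ variables remain. More than $12w$ of them were therefore eliminated by time $s_1$.

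By (iii), each corresponding $y_t$ lies in a hole that meets $I_t$ at time $s_1$. If $t<t'$ are in this class, then $t<jQ\le t'$ for some $j$. The intact gate $G_j$ lies between the eliminated vertices of $I_t$ and those of $I_{t'}$. By (ii) these holes are distinct, and by (i) they remain distinct. So at time $s_2$, the eliminated vertices $y_t$ occupy more than $12w$ components.

At time $s_2+1$, a vertex of an end gate has just been eliminated. It is adjacent to a copy of every $Y_t$, so by (3) fewer than $12w$ of all the $Y_t$ remain at time $s_2$. The indices of the eliminated ones thus form at most $12w$ intervals. By (iii), eliminated vertices $y_t$ and $y_{t+1}$ have a common eliminated neighbor in $I_t$. Hence the eliminated vertices $y_t$ occupy at most $12w$ components at time $s_2$, a contradiction. $\square$

**Proof of Theorem 4** Put $D=dr$. Take $n$ uniform roots with values $\pm1$. Divide them into groups $V_0,\dots,V_{2d}$ of size $r$, and divide each group into couples. Let $\mathrm{cost}(\mathbf x)$ be the sum of the following terms, where brackets denote indicators:

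- $D\,[x=z]$ for each couple $\{X,Z\}$;
- $[x\ne y]$ for each pair $\{X,Y\}$ from different groups.

For each term, add an observed child of its two variables, whose observed value has probability $\varepsilon$ raised to that term. Then $Pr(\mathbf x,\mathbf e)=2^{-n}\varepsilon^{\mathrm{cost}(\mathbf x)}$. A constant instantiation has cost $Dn/2$.

*The split network.* For each $a$ and each $Y\in V_{a+1}\cup\dots\cup V_{a+d}$, with indices modulo $2d+1$, create a clone $\hat Y_a$. It takes over the children that $Y$ shares with $V_a$. Each variable then has $d+1$ copies. The clusters $V_a\cup\{\hat Y_a\}$, chained in order of $a$, form a jointree of size $r+1$.

After splitting, each cost term belongs to exactly one couple. The terms of a couple $\{X,Z\}\subseteq V_a$ sum to

$$D[x=z]+\sum_{\hat Y_a}\bigl([x\ne\hat y_a]+[z\ne\hat y_a]\bigr).$$

There are $D$ clones $\hat Y_a$, so this is always at least $D$. Hence $U(N')=MPE_p(N,\mathbf e)=2^{-n}\varepsilon^{Dn/2}$.

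*Ordered runs.* Let an ordered run with $i$-bound $i$ certify $b$ through functions $g_j$. These are positive, since $Pr(\mathbf x,\mathbf e)$ is. Let $X$ be the first variable eliminated, and let $Z$ be its partner. Consider the mini-bucket containing their common factor, and let $\mathbf A$ be its variables other than $X$ and $Z$. Then $|\mathbf A|\le i-2$. Each pair of variables shares at most one factor, so the other mini-buckets of $X$ avoid $\mathbf A\cup\{Z\}$. All later mini-buckets avoid $X$.

Restrict attention to instantiations that give a value $\alpha$ to $X$, a common value $\gamma$ to $\mathbf A\cup\{Z\}$, and a common value $\delta$ to all other variables. Each $g_j$ then depends on at most two of $\alpha,\gamma,\delta$. We use the standard locally consistent marginals on a frustrated triangle (see Wainwright & Jordan, 2008), in the form of the linear functional

$$L[\phi]=\frac18\sum_{\alpha,\gamma,\delta\in\{\pm1\}}(1-\alpha\gamma+\alpha\delta+\gamma\delta)\,\phi(\alpha,\gamma,\delta).$$

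On functions of $(\alpha,\gamma)$, it is the average over $\alpha\ne\gamma$. On functions of $(\alpha,\delta)$ or of $(\gamma,\delta)$, it is the average over equal arguments. Thus $L[1]=1$ and $L[\log g_j]\le0$ for every $j$. Taking logarithms in Definition 3 gives

$$\log b\;\ge\;-n\log2+L[\mathrm{cost}]\log\varepsilon .$$

Under $L$, the term of $\{X,Z\}$ contributes 0. Each term joining $X$ to $\mathbf A$ contributes 1, and the other terms at $X$ contribute 0. A term that avoids $X$ contributes its value at a constant instantiation. Therefore

$$L[\mathrm{cost}]=Dn/2-D+|\mathbf A|\;\le\;Dn/2-(D+2-i).$$

As $\log\varepsilon<0$, the theorem follows. $\square$

**Proof of Corollary 3** Apply Theorem 4 with $r=2\lfloor(k-1)/2\rfloor\ge k/2$ and $d=\lfloor(h-1)/2\rfloor\ge h/4$. The construction has a jointree of size $k$. It has at most $hk$ variables, with at most $h$ copies each. Assign these variables to distinct entries of the list that are at least $h$, and add an isolated uniform root for every other entry.

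For each missing copy of a variable, add an observed child of that variable alone, with a constant positive CPT, and transfer it to a new clone. This adds only constant factors, so the split bound remains exact. The lower bound is proved as before, with the new roots held fixed and $X$ the first variable of the original construction to be eliminated. Certifying $U(N')$ therefore requires $i\ge dr+2>hk/8$. $\square$

## B UNEQUAL DOMAINS

When domain sizes differ, table size is a better measure of cost than the number of variables. Theorem 2(b) has a corresponding form.

**Proposition 3** *Suppose each cluster of a jointree for $N'$ has at most $\tau$ instantiations. There is an ordered run with value at most $U(N')$ in which the variables $\mathbf W$ of each mini-bucket satisfy*

$$\prod_{X\in\mathbf W}|X|^{1/c(X)}\le\tau^3,$$

*where $|X|$ is the domain size of $X$.*

**Proof of Proposition 3** Give each copy $v$ of $X$ the weight $\omega(v)=\log|X|$. Set $\lambda(v)=\omega(v)/c(X)$ and $k=\log\tau$. In the proof of Proposition 1, replace the cardinality of each set of copies by its weight, and replace $1-\lambda(v)$ by $\omega(v)-\lambda(v)\ge0$. When every remaining variable has a copy in $P$, we have $\lambda(V)\le\omega(P)$. Inequalities (1) and (2) thus hold with weights, and Lemma 1 completes the proof. $\square$
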